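# Limits of Global Spanning Tree Counts for Multi-Class Conditional Dependency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sekeh and Hero score a pair of features by a lower bound on their conditional geometric mutual information (GMI), read from the edge counts of one minimal spanning tree built over all $m$ classes. We determine how far this bound can be improved using the large-sample frequencies of all labeled subtrees with at most $k\ge2$ vertices, without edge lengths or positions. For two scalar features with bounded class densities on the unit square and priors $p_1\ge\dots\ge p_m$, the smallest worst-case slack is within absolute constant factors of $\sum_{y\ge2}\min\{p_y,k^{-2}\}$. Path counts attain this order. In particular, no fixed $k$ identifies the conditional GMI when $m\ge2$. For equal priors and uniform class marginals we find the exact limit of the optimal slack as $m\to\infty$ with $k/\sqrt m\to c$. It is $e^{-\sqrt2c}$ for $c\le\sqrt2$ and $2/(ec)^2$ for $c\ge\sqrt2$.

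## 1. Introduction

Filter methods for feature selection need a measure of redundancy that can be estimated cheaply. Sekeh and Hero [1] use the conditional GMI $I\in[0,1]$ of two features given a label with $m$ values. They shuffle part of the sample within each class and build one global minimal spanning tree (MST) on the original and shuffled points. Counting the edges between the two kinds of points then estimates a lower bound on $I$.

With one class, the edge count recovers $I$ itself. With several classes it does not, but much of the tree remains unused. One could combine the counts nonlinearly, include the other edges, or record the labels along paths and stars. We ask how much all such refinements can achieve together.

Let $\Gamma_k(p)$ be the largest difference in $I$ between two models with priors $p$ whose labeled subtrees with at most $k$ vertices have the same limiting frequencies. It is the worst-case slack of the best lower bound that these limits determine. For two scalar features and $k\ge2$ we prove
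$$\frac1{42}\sum_{y\ge2}\min\{p_y,k^{-2}\}\ \le\ \Gamma_k(p)\ \le\ \frac{13}4\sum_{y\ge2}\min\{p_y,k^{-2}\}.$$
For $m\ge2$ equally likely classes, a small slack $\epsilon$ therefore requires subtrees with order $\sqrt{m/\epsilon}$ vertices, and paths of that length suffice.

We also compute the exact large-$m$ slack for equal priors and uniform class marginals. It tends to one when $k=o(\sqrt m)$. In that range, a pair with $I\to0$ and a pair with $I\to1$ can have identical limits for every count. The statistics of [1] have $k=2$.

Throughout, the sample size tends to infinity before $m$ or $k$ does. The obstruction concerns counts in the global tree, and does not apply to a separate tree for each class.

Section 2 discusses earlier work. Section 3 introduces a sequence of lower bounds, and Section 4 estimates them from the global MST. Section 5 proves the matching impossibility results. Section 6 gives a small example, and Section 7 concludes.

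## 2. Related Works

The two-sample MST edge count is due to Friedman and Rafsky [2], and its limit to Henze and Penrose [3]. The GMI was developed in [4], and the global multi-class tree in [5]. The closest result to ours is Theorem 1 of [1], which gives a lower bound on $I$ without a guarantee on its slack. We know of no published determination of the best bound available from the global tree.

Wisler et al. [6] observed that label counts among nearest neighbors estimate polynomials in the class posterior, and used them to approximate density functionals. Our estimator applies their idea to paths in the tree.

Polynomial approximation and moment matching are also the standard tools for estimating functionals on large alphabets [7, 8]. Those lower bounds use approximately normalized random vectors and approximately equal sampling laws. We need exactly equal joint moments on a simplex. A similar difficulty arises in the work of Bun, Kothari and Thaler [9], who correct a dual polynomial to obtain square-root query lower bounds, up to logarithms, for entropy and statistical distance. We instead reweight independent coordinates by a power of their sum. This loses no logarithm, and in Theorem 4 it preserves the leading constant.

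Our one-dimensional lemmas adapt two classical devices: a step of the Stieltjes continued fraction, and Chebyshev's approximation of a simple pole [10].

## 3. Geometric Measures of Order $k$

A *model* consists of priors $p_1\ge\dots\ge p_m>0$ and bounded class densities $f_1,\dots,f_m$ on $[0,1]^2$. Let $\pi_y$ be the product of the two marginals of $f_y$. The conditional GMI is
$$I=1-2\sum_y p_y\int\frac{f_y\pi_y}{f_y+\pi_y},$$
where $0/0=0$. Define the pooled density and the posterior probabilities
$$g=\frac12\sum_yp_y(f_y+\pi_y),\qquad A_y=\frac{p_yf_y}{2g},\qquad B_y=\frac{p_y\pi_y}{2g}.$$
Write $\eta=(A_1,\dots,A_m,B_1,\dots,B_m)$, and let $\mathbb E$ denote integration against $g$. Then $\mathbb EA_y=\mathbb EB_y=p_y/2$ and
$$I=1-4\,\mathbb E\sum_y\frac{A_yB_y}{A_y+B_y}=\mathbb E\sum_y\frac{(A_y-B_y)^2}{A_y+B_y}.\tag{1}$$

The quantities estimated in [1] are the second moments $\delta_{yz}=2\mathbb E[A_yB_z]/(p_yp_z)$. The lower bound proved there is $\mathbb E\big[(\sum_y(A_y-B_y))^2\big]$.

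Call two models *$k$-equivalent* if all joint moments of $\eta$ of degree at most $k$ agree. Theorem 2 shows that this is the same as having equal limiting subtree counts. Put
$$\Gamma_k(p)=\sup\{|I-I'|:\text{ the two models have priors }p\text{ and are }k\text{-equivalent}\}.$$
The largest valid lower bound that is a function of these moments is the infimum of $I$ over the equivalence class. Its worst-case slack is exactly $\Gamma_k(p)$.

For $k\ge2$, let $r_k$ be the polynomial of degree $k$ with $r_k(\sin^2\theta)=k^{-2}\sin^2k\theta$. Since $r_k(s)=s+O(s^2)$ at zero, $q_k(s)=(s-r_k(s))/s^2$ is a polynomial of degree $k-2$. Define
$$L_k=\mathbb E\sum_y(A_y-B_y)^2\,q_k(A_y+B_y).\tag{2}$$
This is a linear combination of moments of degree at most $k$.

**Theorem 1.** *For every model and every $k\ge2$,*
$$0\le L_k\le I\le L_k+\sum_y\min\{p_y,k^{-2}\}.$$
*Moreover, $L_k=0$ if and only if the features are conditionally independent given the label.*

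**Proof:** For $0<\theta\le\pi/2$ we have $|\sin k\theta|<k\sin\theta$, so $q_k>0$ on $(0,1]$. Hence $L_k\ge0$, with equality exactly when $f_y=\pi_y$ almost everywhere for every $y$. By (1),
$$I-L_k=\sum_y\mathbb E\left[\Big(\frac{A_y-B_y}{A_y+B_y}\Big)^2r_k(A_y+B_y)\right].\tag{3}$$
The squared ratio is at most one, and $0\le r_k(s)\le\min\{s,k^{-2}\}$ on $[0,1]$. Since $\mathbb E(A_y+B_y)=p_y$, the claim follows. $\square$

## 4. Estimation

Draw $n$ independent points as follows. Choose a class $y$ from $p$ and toss a fair coin. According to the coin, draw an *original* point from $f_y$ or a *shuffled* point from $\pi_y$. A shuffled point can be made from two fresh observations of its class, so this is the exactly independent version of the shuffle in [1].

The *mark* of a point records its class and its coin. The locations have density $g$, and the mark of a point at $\mathbf x$ has law $\eta(\mathbf x)$.

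**Algorithm 1: Global path estimator of $L_k$**

1. Build the Euclidean MST on all $n$ points.
2. Expand the polynomial in (2) into monomials $\eta_{c_1}\cdots\eta_{c_j}$ with $j\le k$.
3. Replace each monomial by the fraction of directed $j$-vertex paths whose marks are $c_1,\dots,c_j$.
4. Output the resulting linear combination $\widehat L_k$.

More generally, let $T$ be a tree on $\{1,\dots,j\}$. An *embedding* of $T$ is an injective map into the sample that sends edges to MST edges. Let $N_n(T,\mathbf c)$ count the embeddings that send each vertex $i$ to a point with mark $c_i$.

**Theorem 2.** *For every tree $T$ there is a constant $\gamma_T$, independent of the model, such that*
$$\frac{N_n(T,\mathbf c)}n\longrightarrow\gamma_T\,\mathbb E\prod_{i=1}^j\eta_{c_i}\quad\text{in probability}.\tag{4}$$
*For paths, $\gamma_T\ge1$. Consequently $\widehat L_k\to L_k$ in probability. Two models are $k$-equivalent if and only if the limits (4) agree for all marked trees with at most $k$ vertices.*

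**Proof:** We use two published facts.

First, the MST stabilizes on a homogeneous Poisson process [11]. That is, almost surely the edges at each point are unchanged when the configuration outside a sufficiently large ball is replaced by any finite set.

Second, let $\xi_i$ be the value at the sample point $\mathbf X_i$ of a bounded, stabilizing, translation and scale invariant score. The law of large numbers of [12] gives
$$\frac1n\sum_ih(\mathbf X_i)\xi_i\longrightarrow\gamma\int hg\quad\text{in probability}\tag{5}$$
for bounded continuous $h$. Here $\gamma$ is the mean score of a typical Poisson point.

Take $\xi_i$ to be the number of embeddings that send vertex $1$ to $\mathbf X_i$. Degrees in a planar MST are at most six, so this score is bounded. It depends on the edges at finitely many points, so it stabilizes. Thus (5) applies with a constant $\gamma_T$.

Given the locations, the marks are independent, and each point belongs to a bounded number of embeddings. The conditional variance of $N_n(T,\mathbf c)$ is therefore $O(n)$. Its conditional mean is the sum of $\prod_i\eta_{c_i}(\mathbf X_{\iota(i)})$ over embeddings $\iota$.

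Approximate each coordinate of $\eta$ within $\epsilon$ in $L^1(g)$ by a continuous function with values in $[0,1]$. This changes the sum by $O(\epsilon n)$ in mean absolute value. The MST of $n$ points in the square has length $O(\sqrt n)$, so only $o(n)$ embeddings use an edge longer than $n^{-1/4}$. By uniform continuity, we may evaluate all factors at the image of vertex $1$, with total error $o(n)$. Applying (5) and letting $\epsilon\to0$ proves (4).

Finally, in a sufficiently large tree of maximum degree six, every vertex starts a path with $j$ vertices. Hence $\gamma_T\ge1$ for paths, and the remaining claims follow. $\square$

## 5. Limits of the Global Tree

Our first result covers every prior and every order $k\ge2$. Write
$$\varepsilon_k(p)=\sum_{y\ge2}\min\{p_y,k^{-2}\}.$$

**Theorem 3.** *For all $m\ge2$, all priors $p_1\ge\dots\ge p_m>0$ and all $k\ge2$,*
$$\tfrac1{42}\,\varepsilon_k(p)\le\Gamma_k(p)\le\tfrac{13}4\,\varepsilon_k(p).$$

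**Proof:** For the upper bound, let $k'\ge2k/3$ be the largest even integer not exceeding $k$. Use $q_{k'}$ in place of $q_k$ in the term $y=1$ of (2). Since $k'$ is even, $r_{k'}(s)=r_{k'}(1-s)\le1-s$. The slack of this term in (3) is then at most
$$\min\{1-p_1,\tfrac94k^{-2}\}\le\tfrac94\varepsilon_k(p).$$
The other terms contribute at most $\varepsilon_k(p)$.

The lower bound needs three lemmas. The first builds models in which the constraint that $\pi_y$ is the product of the marginals of $f_y$ holds automatically.

**Lemma 1.** *Let $0\le w_y\le p_y$, not all zero, and let $v_y\ge0$ be step functions on $[0,1)$ with $\int v_y=w_y$. Put $\Sigma=\sum_y(v_y+w_y)$. There is a model with priors $p$ such that*
$$I=\sum_y\left(\int_0^1\frac{2w_y^2}{v_y+w_y}-w_y\right).\tag{6}$$
*For each monomial $M$ of degree $j$, the moment $\mathbb EM(\eta)$ equals $\frac12\int_0^1\Sigma^{1-j}M(v,w)$ plus a term depending only on $M$, $p$ and $w$. If $w=p$, all class marginals can be taken uniform on $[0,1]$.*

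*Proof.* Let $h_y$ be the density that is constant on each half of $[0,1]$ and gives the left half mass $\sqrt{w_y/p_y}$. Outside $Q=[0,\frac12)^2$ put $f_y=h_y\otimes h_y$. On $Q$ put
$$p_yf_y(x_1,x_2)=4v_y(2x_1+2x_2\bmod1).$$
Both marginals of $f_y$ are $h_y$. Hence $f_y=\pi_y$ outside $Q$. On $Q$ we have $p_y\pi_y=4w_y$, $g=2\Sigma$ and $\eta=(v,w)/\Sigma$, which gives the moment formula. By (1),
$$I=\sum_y\int_0^1\frac{(v_y-w_y)^2}{2(v_y+w_y)},$$
and this equals (6). If $w=p$, the model is supported on $Q$, and we rescale $Q$ to the unit square. $\square$

The next lemma matches moments for a single class. Put
$$\zeta(r)=e^{-2\operatorname{arsinh}\sqrt r}\ \ge\ e^{-2\sqrt r}.$$
For $z=\zeta(r)$ we have $(1-z)^2=4zr$, and therefore
$$\frac{|1-\omega|^2}4+r=\frac{|\omega-z|^2}{4z}\qquad(|\omega|=1).\tag{7}$$

**Lemma 2.** *Let $a,b,\ell>0$ and $\kappa=(a+b)\sqrt{1+\ell/b}$, and suppose $\ell+a+\kappa<1$. There are finitely supported probability laws $\tau^+,\tau^-$ on $[0,1)$ with mean $a$ and equal moments up to degree $k$. For every $r>0$ they satisfy*
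$$\int\frac{tr}{t+r}\,d\tau^\pm=\frac{a}{1+a/r+\kappa G^\pm(r)},\qquad G^\pm(r)=\frac1{\sqrt{r(r+\ell)}}\,\frac{1\pm\zeta(r/\ell)^{k-1}}{1\mp\zeta(r/\ell)^{k-1}}.\tag{8}$$
*In particular,*
$$b^2\int\frac{d(\tau^+-\tau^-)}{t+b}=\frac{ab}{a+b}\,\zeta(b/\ell)^{k-1}.\tag{9}$$

*Proof.* Let $D^\pm$ be the diagonal matrix with entries $\ell|1-\omega|^2/4$, where $\omega$ ranges over the solutions of $\omega^{k-1}=\pm1$. Let $\mathbf e$ be the unit vector with equal positive entries. Average the Poisson kernel expansion
$$\frac{1-z^2}{|\omega-z|^2}=\sum_{i\in\mathbb Z}z^{|i|}\omega^i,\qquad z=\zeta(r/\ell),$$
over these roots. Together with (7), this gives $\mathbf e^{\mathsf T}(D^\pm+r)^{-1}\mathbf e=G^\pm(r)$.

Let $\mathbf u=(\sqrt a,\sqrt\kappa\,\mathbf e)$, and let $\tau^\pm$ be the spectral measure of $(0\oplus D^\pm)+\mathbf u\mathbf u^{\mathsf T}$ at the first coordinate vector. It has mean $a$ and support in $[0,\ell+a+\kappa]$. The Schur complement and rank-one inverse formulas give
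$$\int\frac{d\tau^\pm}{t+r}=\left(r+a-\frac{a\kappa G^\pm(r)}{1+\kappa G^\pm(r)}\right)^{-1}=\left(r+\frac a{1+\kappa G^\pm(r)}\right)^{-1},$$
which is equivalent to (8).

As $r\to\infty$ we have $G^+-G^-=O(r^{-k})$, so the two transforms differ by $O(r^{-k-2})$. Expanding in $1/r$ shows that the moments agree up to degree $k$. At $r=b$, the integral in (8) equals $\frac{ab}{2(a+b)}\big(1\mp\zeta(b/\ell)^{k-1}\big)$. This gives (9). $\square$

We now combine the classes. Independent coordinates alone would not suffice, because the posterior divides by their sum. We cancel that denominator by reweighting.

Fix a nonempty set $J$ of classes. For each $y\in J$, take laws $\tau_y^\pm$ from Lemma 2 with parameters $(a_y,b_y,\ell)$, and put
$$\beta_y=\frac{b_y}{1+b_y},\qquad Z_y=\int(1-t)^k\,d\tau^\pm_y\in[1-ka_y,1].$$
Under $\mathbb P^\pm$, draw independent $t_y$ from $Z_y^{-1}(1-t)^k\,d\tau_y^\pm$, and set $V_y=t_y/(1-t_y)$.

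Fix $C>0$ and weights $0\le w_y\le p_y$ with $w_y=C\beta_y$ for $y\in J$. Define
$$s_0=\sum_{y\in J}\beta_y+\frac2C\sum_{y\notin J}w_y,\qquad S=s_0+\sum_{y\in J}V_y,\qquad\rho_y=\mathbb P^+(S-V_y\ge1).$$

**Lemma 3.** *Suppose $0<\lambda<1$ and $\lambda a_y\le\rho_yZ_y\beta_y$ for all $y\in J$. Then there are two $k$-equivalent models as in Lemma 1, both with weights $w$, such that*
$$I^+-I^-\ge2C\lambda\sum_{y\in J}\rho_y\,\frac{a_yb_y}{a_y+b_y}\,\zeta(b_y/\ell)^{k-1}.\tag{10}$$

*Proof.* For $j\le k$, the moment $\mathbb E^\pm V_y^j=Z_y^{-1}\int t^j(1-t)^{k-j}\,d\tau_y^\pm$ does not depend on the sign. By independence, the same holds for every polynomial in $V$ of degree at most $k$.

Let $\nu^\pm$ be the law of $V$ under $\mathbb P^\pm$ reweighted by $S^{k-1}/\mathbb E^+S^{k-1}$. These two probability laws have common means $\bar V_y$.

*The means.* Fix $y\in J$. Put $S'=S-V_y$ and $W=\mathbb E^+[S'^{\,k-1};S'\ge1]$. Since $W\ge\rho_y>0$,
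$$\mathbb E^+\max\{S',1\}^{k-1}=W+1-\rho_y\le W/\rho_y.$$
Also $\mathbb E^+(1+V_y)^{k-1}\le1/Z_y$ and $\mathbb E^+V_y(1+V_y)^{k-1}=a_y/Z_y$. Using $S\le\max\{S',1\}(1+V_y)$ and independence, we obtain
$$W\le\mathbb E^+S^{k-1}\le\frac W{\rho_yZ_y},\qquad\bar V_y\le\frac{a_y}{\rho_yZ_y}\le\frac{\beta_y}\lambda.\tag{11}$$

*The models.* For $y\notin J$ set $v_y\equiv w_y$. On $[0,\lambda)$, choose step functions such that $(v_y/C)_{y\in J}$ has law $\nu^\pm$ at a uniform point. On $[\lambda,1)$, set $v_y=C(\beta_y-\lambda\bar V_y)/(1-\lambda)$ for $y\in J$. This is nonnegative by (11), and $\int v_y=w_y$.

The two constructions differ only on $[0,\lambda)$, where $\Sigma=CS$. By Lemma 1, this interval contributes to a moment of degree $j\le k$ a common constant times
$$\int S^{1-j}M(V)\,d\nu^\pm=\frac{\mathbb E^\pm[S^{k-j}M(V)]}{\mathbb E^+S^{k-1}},$$
where $M$ is a monomial of degree at most $j$. The polynomial $S^{k-j}M(V)$ has degree at most $k$, so the models are $k$-equivalent.

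*The difference in GMI.* We have $V_y+\beta_y=(t_y+b_y)/\big((1+b_y)(1-t_y)\big)$. Dividing $(1-t)^{k+1}$ by $t+b_y$ leaves a quotient of degree $k$ and the remainder $(1+b_y)^{k+1}$. Hence
$$(\mathbb E^+-\mathbb E^-)\frac1{V_y+\beta_y}=\frac{(1+b_y)^{k+2}}{Z_y}\int\frac{d(\tau_y^+-\tau_y^-)}{t+b_y}.$$
Dividing $S^{k-1}$ by $V_y+\beta_y$ in the same way gives
$$(\mathbb E^+-\mathbb E^-)\frac{S^{k-1}}{V_y+\beta_y}=\mathbb E^+(S'-\beta_y)^{k-1}\cdot(\mathbb E^+-\mathbb E^-)\frac1{V_y+\beta_y}.$$
Always $S'\ge\beta_y$, and $S'-\beta_y\ge S'/(1+b_y)$ when $S'\ge1$. The first factor is therefore at least $(1+b_y)^{1-k}W$. Now (9) and (11) give
$$\beta_y^2\int\frac{d(\nu^+-\nu^-)}{V_y+\beta_y}\ge(1+b_y)\,\rho_y\,\frac{a_yb_y}{a_y+b_y}\,\zeta(b_y/\ell)^{k-1}.$$
By (6), $I^+-I^-$ is $2C\lambda$ times the sum of the left sides over $J$. This proves (10). $\square$

To finish the proof of Theorem 3, let $J$ be the set of even indices, and take
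$$a_y=b_y=\tfrac14\min\{p_y,k^{-2}\},\qquad\ell=\tfrac12,\qquad C=1,\qquad\lambda=\tfrac45.$$
Then $b_y\le\frac1{16}$ and $\kappa\le\frac38$, so Lemma 2 applies.

The odd classes have total prior at least $\frac12$, so we can choose their weights to sum to $\frac12(1-\sum_J\beta_y)$. This makes $s_0=1$ and $\rho_y=1$. Moreover $Z_y\beta_y\ge\frac78\cdot\frac{16}{17}\,b_y\ge\lambda a_y$, so Lemma 3 applies.

Finally, $\zeta(2b_y)^{k-1}\ge e^{-\sqrt2}$, and $\sum_Jb_y\ge\varepsilon_k(p)/8$ because the priors are sorted. Thus (10) gives
$$I^+-I^-\ge\frac{e^{-\sqrt2}}{10}\,\varepsilon_k(p)\ge\frac{\varepsilon_k(p)}{42}.\qquad\square$$

The same construction is asymptotically exact in a natural subclass. Define $\Gamma_k^{\rm u}(m)$ like $\Gamma_k(p)$, but with equal priors and with all class marginals uniform on $[0,1]$. Such marginals arise when each feature is transformed by its class-conditional distribution function, which leaves $I$ unchanged.

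**Theorem 4.** *As $m\to\infty$,*
$$\sup_{k\ge2}\left|\Gamma_k^{\rm u}(m)-\Psi\Big(\frac k{\sqrt m}\Big)\right|\to0,\qquad\text{where}\quad\Psi(c)=\begin{cases}e^{-\sqrt2\,c},&0\le c\le\sqrt2,\\[2pt]2/(ec)^2,&c\ge\sqrt2.\end{cases}$$

**Proof:** The quantity $\Gamma_k^{\rm u}(m)$ lies in $[0,1]$ and is nonincreasing in $k$, while $\Psi$ decreases continuously from $1$ to $0$. It therefore suffices to treat sequences with $k/\sqrt m\to c\in(0,\infty)$.

*Lower bound.* Put $u=\min\{\frac12,c^{-2}\}$. Fix $\epsilon>0$, $\ell\in(0,1)$ and $0<\lambda<u/(1-u+\epsilon)$. Let $J$ contain all classes, with the common parameters
$$a=\frac{1-u+\epsilon}m,\qquad b=\frac um,\qquad C=\frac1{m\beta}.$$
Then $w=p$, so the marginals are uniform. Since $\kappa=O(m^{-1/2})$, Lemma 2 applies for large $m$. Also $Z\to1$ and $s_0\to u$.

We claim that $\rho\to1$. Let $r=m^{-3/4}$ and $\chi(t)=tr/(t+r)\le\min\{t,r\}$. Here $\zeta(r/\ell)^{k-1}\to0$, so $\kappa G^+(r)=O(m^{-1/8})$. By (8), $\int\chi\,d\tau^+=(1-o(1))a$. Consequently
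$$\mathbb E^+\chi(t_y)\ge\int(1-kt)\chi\,d\tau^+\ge(1-o(1))a-kra=(1-o(1))a,$$
and $\mathbb E^+\chi(t_y)^2\le ra/Z$. A sum of $m-1$ of these variables has mean at least $1-u+\epsilon-o(1)$ and variance $O(r)$. Since $V_y\ge\chi(t_y)$, Chebyshev's inequality proves the claim.

The hypothesis of Lemma 3 now holds for large $m$, and (10) gives
$$\liminf\Gamma_k^{\rm u}(m)\ge2\lambda\,\frac{1-u+\epsilon}{1+\epsilon}\,e^{-2c\sqrt{u/\ell}}.$$
Let $\lambda\uparrow u/(1-u+\epsilon)$, then $\epsilon\downarrow0$ and $\ell\uparrow1$. The right side tends to $2ue^{-2c\sqrt u}=\Psi(c)$.

*Upper bound.* We use the following weighted approximation.

**Lemma 4.** *For $b>0$, $0<\theta\le1$ and an integer $d\ge1$, there is a polynomial $P$ of degree at most $d$ such that*
$$\left|\frac{tb}{t+b}-P(t)\right|\le\tfrac12\,\zeta(b)^{d-1}\big(\theta^2t+(1-\theta)^2b\big)\qquad(0\le t\le1).$$

*Proof.* Put $b'=b(1-\theta)^2/\theta^2$, $z=\zeta(b)$ and $z'=\zeta(b')$, and let
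$$F(\omega)=\omega^{d-1}\,\frac{(\omega-z)^2}{4z\omega}\,\frac{(\omega-z')^2}{4z'\omega}.$$
Then $\frac12\big(F(\omega)+F(1/\omega)\big)$ is a polynomial $R$ of degree at most $d+1$ in $t=(2-\omega-1/\omega)/4$. By (7), $|R(t)|\le(t+b)(t+b')$ on $[0,1]$.

Write $b=\sinh^2s$ and $b'=\sinh^2s'$ with $s,s'\ge0$. The point $t=-b$ corresponds to $\omega=z$, where $F$ vanishes. Thus
$$R(-b)=\tfrac12z^{1-d}\sinh^2(2s)\sinh^2(s+s')\ge2z^{1-d}\,b\,(\sqrt b+\sqrt{b'})^2=\frac{2b^2z^{1-d}}{\theta^2}.$$
Take
$$P(t)=b-b^2\,\frac{1-R(t)/R(-b)}{t+b}.$$
This is a polynomial of degree at most $d$. Its error is at most $b^2(t+b')/R(-b)$, which gives the claim. $\square$

Consider a model with equal priors and uniform class marginals. Then $B_y=U/m$, where $U=\sum_yB_y$ has mean $\frac12$, and $\sum_yA_y=1-U$. By (1), $I=1-4\mathbb EH$ with $H=\sum_yA_yB_y/(A_y+B_y)$.

Let $N=\lceil\sqrt k\rceil$ and $d=k-N$. For $1\le j\le N$, take $P_j$ from Lemma 4 with $\theta=j/N$ and $b=\theta/m$, and set $P_0=0$. Then
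$$\widetilde H=\sum_{j=0}^N\binom NjU^j(1-U)^{N-j}\sum_yP_j(A_y)$$
is a polynomial in $\eta$ of degree at most $k$.

Given $\eta$, let $N\Theta$ be binomial with parameters $(N,U)$. Then $\mathbb E\Theta=\frac12$ and $\mathbb E|\Theta-U|\le N^{-1/2}$. Since $tb/(t+b)$ is $1$-Lipschitz in $b$, Lemma 4 gives
$$\mathbb E|H-\widetilde H|\le\mathbb E|\Theta-U|+\tfrac12\,\mathbb E\Big[\zeta(\Theta/m)^{d-1}\big(\Theta^2(1-U)+(1-\Theta)^2\Theta\big)\Big].$$
Uniformly on $[0,1]$ we have $\zeta(\theta/m)^{d-1}\to e^{-2c\sqrt\theta}$. Writing $\varphi(\theta)=4\theta e^{-2c\sqrt\theta}$, we obtain
$$8\,\mathbb E|H-\widetilde H|\le\mathbb E\big[(1-\Theta)\varphi(\Theta)\big]+o(1),\tag{12}$$
uniformly over the models.

The derivative $\varphi'(\theta)=4(1-c\sqrt\theta)e^{-2c\sqrt\theta}$ decreases to zero on $[0,c^{-2}]$ and is negative afterwards. So $\widehat\varphi(\theta)=\varphi(\min\{\theta,c^{-2}\})$ is a nondecreasing concave majorant of $\varphi$, and $(1-\theta)\widehat\varphi(\theta)$ is concave on $[0,1]$. By Jensen's inequality, the expectation on the right of (12) is at most $\frac12\widehat\varphi(\frac12)=\Psi(c)$.

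Thus $I$ lies within $\frac12\Psi(c)+o(1)$ of $1-4\mathbb E\widetilde H$. The latter value is common to all $k$-equivalent models, so $\limsup\Gamma_k^{\rm u}(m)\le\Psi(c)$. $\square$

Since $\Psi(0)=1$ and $0\le I\le1$, Theorem 4 has the consequence stated in the introduction. Whenever $k=o(\sqrt m)$, there are $k$-equivalent models with $I\to0$ and $I'\to1$.

## 6. Example

For edge counts the obstruction can be checked by hand. In Lemma 1, take $w_y=p_y=1/m$ and $v=K/m$, where $K$ is an exchangeable nonnegative random vector with sum $m$. Then
$$\eta=\frac{(K,\mathbf 1)}{2m},\qquad I=\mathbb E\frac2{1+K_1}-1.$$
Exchangeability and the fixed sum imply that $\mathbb EK_1^2$ determines all moments of degree at most two.

In the first model, $K$ equals $m/j$ on a uniformly chosen set of $j$ classes and is zero elsewhere. In the second model, with probability $(m-j)/(j(m-1))$ it equals $m$ on one uniformly chosen class and is zero elsewhere; otherwise $K=\mathbf 1$. Both models have $\mathbb EK_1^2=m/j$, so all their limiting edge counts agree.

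| Classes $m$ | $j$ | First model: $I=\frac{m-j}{m+j}$ | Second model: $I=\frac{m-j}{j(m+1)}$ |
|---|---|---|---|
| 10 | 3 | 0.538 | 0.212 |
| 100 | 10 | 0.818 | 0.089 |
| 1000 | 25 | 0.951 | 0.039 |

The first row has as many classes as the MNIST experiment in [1].

## 7. Conclusion

For two scalar features, we determined up to absolute constants, and for every prior, how tightly the limiting subtree counts of a global MST can bound the conditional GMI. Paths achieve the optimal order. For equal priors and uniform class marginals we also found the exact asymptotic slack, which changes from exponential to inverse-square decay at $k=\sqrt{2m}$. We have not studied the finite-sample variance of the path estimator as $k$ grows, or bounds that also use edge lengths.
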